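\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage,framed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Smooth Convex Finite Sums Require $\log\log n$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods minimize an average of $n$ convex $L$-smooth functions to accuracy $\varepsilon$ with $O(n\log\log n+\sqrt{n\kappa})$ component queries, where $\kappa=LR^2/\varepsilon$ and $R$ bounds the distance to a minimizer. The best known lower bound is $\Omega(n+\sqrt{n\kappa})$, and it has been open whether an algorithm can attain it. We show that none can, and we determine the randomized oracle complexity up to universal constants for all $n\ge2$ and $\kappa\ge4$. In particular, accuracy $LR^2/n$ takes $n\log_2\log n\pm O(n)$ queries. More finely, for every fixed non-integer $p>0$, the optimal error after $pn$ queries is of order $LR^2\,n^{-1+2^{-\lfloor p\rfloor}}$. The lower bound allows adaptive sampling, arbitrary query points and proximal queries.
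\end{abstract}

\section{Introduction}

Fitting a model to $n$ examples usually amounts to minimizing an average,
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
We consider the basic case in which every $f_i$ is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer of norm at most $R$. The cost of a method is the number of times it accesses a single component. Throughout, $\varepsilon$ is the target accuracy and $\kappa=LR^2/\varepsilon$.

Accelerated gradient descent needs $O(n\sqrt\kappa)$ queries, and variance reduction \citep{leroux,svrg,saga} leads to much better bounds for large $n$. \citet{ws} proved that every randomized algorithm needs
\begin{equation}\label{eq:ws}
\Omega\big(n+\sqrt{n\kappa}\big)
\end{equation}
queries. Successive algorithms have come closer to this bound. Katyusha \citep{katyusha}, combined with the reduction of \citet{azh}, uses $O(n\log\kappa+\sqrt{n\kappa})$ queries. \citet{varag} replaced $\log\kappa$ by $\log\min\{\kappa,n\}$, and \citet{vrada} obtained $O(n\log\log n+\sqrt{n\kappa})$. \citet{anita} gave a loopless method that attains \eqref{eq:ws} when $\kappa\lesssim\sqrt n$ or $\kappa\gtrsim n\log^2n$.

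None of these methods attains \eqref{eq:ws} near $\kappa=n$, where its two terms meet. There the open question is whether a constant number of passes over the data suffices for accuracy $LR^2/n$. Other lower bounds treat restricted classes of algorithms \citep{ab,lanzhou,hannah,han}, unequal smoothness constants \citep{wangzhang}, or other classes of functions \citep{everest,wu}. To our knowledge, none of them improves on \eqref{eq:ws} for randomized algorithms and the class considered here.

We show that the missing factor belongs in the lower bound. Specifically, we
\begin{itemize}
\item determine the optimal error after $pn$ queries. For fixed non-integer $p$ it is of order $LR^2n^{-1+2^{-\lfloor p\rfloor}}$, so the exponent improves only when a pass is completed (Theorem~\ref{thm:stairs});
\item prove that the oracle complexity of \eqref{eq:problem} is
\[
\Theta\left(n+n\log\frac{\log(2+n)}{\log(2+n/\kappa)}+\sqrt{n\kappa}\right),
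\]
and identify the exact constant in front of the middle term (Theorem~\ref{thm:main}). At $\kappa=n$ the complexity is $n\log_2\log n\pm O(n)$.
\end{itemize}

The new part is the lower bound. The doubly exponential schedule in the upper bound is due to \citet{vrada}, and we only run it with short inner loops to obtain the sharp constant. The hard instance is a chain of hidden directions. Each direction is split into $n$ shares, one per component, and almost all shares are needed to recover it. The shares of a direction become visible only at points that are correlated with the previous direction. Hiding random orthonormal directions behind flat regions follows \citet{ws}, and radial terms that neutralize distant queries appear in \citet{dg} and \citet{bubeck}. Doubly logarithmic bounds are also known in batched learning \citep{perchet,dry}, where the model limits adaptivity. In our setting the algorithm is fully adaptive.

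Section~\ref{sec:setting} defines the model. Sections~\ref{sec:upper} and~\ref{sec:lower} bound from both sides what a given number of passes can achieve, and Section~\ref{sec:complexity} combines the bounds. The appendices contain the proofs of the lemmas.

\section{Motivation and Problem Definition}\label{sec:setting}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz in the Euclidean norm. Replacing $f_i(x)$ by $f_i(Rx)/(LR^2)$, we may assume that $L=R=1$, so that $\varepsilon=1/\kappa$. An \emph{instance} is then a tuple of convex $1$-smooth functions $f_1,\dots,f_n$ on $\R^d$ whose average $F$ has a minimizer $x^*$ with $\|x^*\|\le1$. We write $F^*=F(x^*)$. Smoothness gives $F(0)-F^*\le1/2$.

Algorithms access an instance as in Figure~\ref{fig:protocol}. They may be randomized, and their memory and computation are unlimited. The index and the query point may depend on all previous answers, so the model includes shuffling and adaptive importance sampling. Our upper bounds use only gradients.

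\begin{figure}[h]
\begin{framed}
\begin{center}\textbf{Finite-Sum Oracle Protocol}\end{center}
\noindent\textbf{for} $t=1,\dots,T$ \textbf{do}\\
\hspace*{1em}The algorithm selects an index $i\in[n]$, a point $x\in\R^d$ and a number $\lambda>0$.\\
\hspace*{1em}It receives $f_i(x)$, $\nabla f_i(x)$ and the proximal point $\argmin_y\{f_i(y)+\frac\lambda2\|y-x\|^2\}$.\\
\textbf{end for}\\
The algorithm outputs a point $\hat x\in\R^d$.
\end{framed}
\caption{The oracle model. A \emph{pass} means a budget of $n$ queries.}
\label{fig:protocol}
\end{figure}

The minimax error and the oracle complexity are
\[
\Err(n,T)=\sup_d\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \E[F(\hat x)-F^*],
\qquad
Q(n,\kappa)=\min\{T:\Err(n,T)\le1/\kappa\},
\]
where the infimum is over algorithms that make at most $T$ queries.

\subsection{What Can One Pass Achieve?}

The following heuristic explains the form of our results. Suppose we hold a point with error $\omega/n$, where $\omega\ge1$, and spend one pass on computing its full gradient. With this point as a control variate, stochastic gradients have variance $O(\omega/n)$ near the optimum. A further $\Theta(n)$ stochastic steps then give an error of order $\sqrt{(\omega/n)/n}=\sqrt\omega/n$. Each round thus replaces $\omega$ by $\sqrt\omega$, and about $\log_2\log n$ rounds lead from $\omega=n$ to a constant.

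One could hope to do better by refreshing the control variates continuously, by using momentum, or by concentrating the queries on informative components. Theorem~\ref{thm:lower} shows that none of this improves on the square root. To make the recursion visible, we state both bounds for a general initial error $\omega/n$. The choice $\omega=n$ places no restriction on the instance.

\section{The Upper Bound}\label{sec:upper}

Algorithm~\ref{alg:svrg} runs $k$ epochs with the gradient estimator of \citet{svrg}. Every epoch starts at the origin and uses the previous output only as its control variate. The inner loops grow geometrically, so their total length is a small multiple of $n$. For $s=0,\dots,k$ put
\[
\gamma_s=2^{s-k}\gamma,\qquad \varepsilon_s=\frac{32\,\omega^{2^{-s}}}{\gamma_sn}.
\]

\begin{algorithm}[h]
\caption{SVRG with short restarted epochs}
\label{alg:svrg}
\begin{algorithmic}
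\State \textbf{Input:} $k$, $\gamma$, $\omega$. Set $\bar x_0=0$.
\For{$s=1$ \textbf{to} $k$}
\State Compute $\nabla F(\bar x_{s-1})$. Set $m_s=\lceil\gamma_sn\rceil$, $\eta_s=1/(2\sqrt{m_s\varepsilon_{s-1}})$ and $x_0=0$.
\For{$t=0$ \textbf{to} $m_s-1$}
\State Draw $i$ uniformly and set $x_{t+1}=x_t-\eta_s\big(\nabla f_i(x_t)-\nabla f_i(\bar x_{s-1})+\nabla F(\bar x_{s-1})\big)$.
\EndFor
\State Set $\bar x_s=(x_0+\dots+x_{m_s-1})/m_s$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\ge1$ be an integer, $0<\gamma\le1$ and $\omega\ge1$. On every instance with $F(0)-F^*\le\omega/n$, Algorithm~\ref{alg:svrg} makes at most $(k+4\gamma)n+2k$ queries and satisfies
\[
\E[F(\bar x_k)-F^*]\le\frac{32}{\gamma}\cdot\frac{\omega^{2^{-k}}}{n},
\qquad \E\|\bar x_k-x^*\|^2\le2.
\]
\end{theorem}

We need the standard estimate for one epoch, which is proved in Appendix~\ref{app:upper}.

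\begin{lemma}\label{lem:epoch}
If $\E[F(\bar x_{s-1})-F^*]\le\varepsilon_{s-1}$ and $\eta_s\le1/4$, then
\[
\E[F(\bar x_s)-F^*]\le\frac1{\eta_sm_s}+4\eta_s\varepsilon_{s-1},
\qquad
\E\|\bar x_s-x^*\|^2\le1+4\eta_s^2m_s\varepsilon_{s-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction that $\E[F(\bar x_s)-F^*]\le\varepsilon_s$. This holds for $s=0$ because $\varepsilon_0\ge\omega/n$. For $s\ge1$ we have $m_s\varepsilon_{s-1}\ge64$, so $\eta_s\le1/4$. Lemma~\ref{lem:epoch} gives $\E\|\bar x_s-x^*\|^2\le2$ and
\[
\E[F(\bar x_s)-F^*]\le4\sqrt{\frac{\varepsilon_{s-1}}{m_s}}
\le4\sqrt{\frac{64\,\omega^{2^{1-s}}}{\gamma_s^2n^2}}=\varepsilon_s.
\]
Epoch $s$ costs $n+2m_s\le n+2\gamma_sn+2$ queries, and $\sum_{s=1}^k\gamma_s\le2\gamma$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Theorem~\ref{thm:upper} takes $k$ square roots with slightly more than $k$ passes. With slightly fewer than $k$ passes, no algorithm can take more than $k-1$.

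\begin{theorem}\label{thm:lower}
Let $k\ge1$ be an integer and $0<\gamma\le1/16$. Let $\omega\le n$ satisfy $\omega^{2^{1-k}}\ge512$. There is a dimension $d=O(\gamma^{-6}n\log^7n)$ in which the following holds. For every randomized algorithm that makes at most $(k-2\gamma)n-k$ queries, there is an instance with $F(0)-F^*\le\omega/n$ on which, with probability at least $0.9$,
\[
F(\hat x)-F^*\ge\frac{\gamma^7}{2^{15}}\cdot\frac{\omega^{2^{1-k}}}{n}.
\]
\end{theorem}

The instance has $k$ hidden directions $u_1,\dots,u_k$, and every component is a sum of $k+1$ \emph{stages}. Stage $s$ of component $i$ contains the $i$-th share of $u_s$. For $s\ge2$ this share sits behind a \emph{gate} that opens only at points correlated with $u_{s-1}$. At the minimizer all gates are open. There, stage $s$ pushes along $u_s$ with an average force $P_s$, and stage $s+1$ pushes back with the same force.

The square root arises as follows, ignoring powers of $\gamma$. By smoothness, opening a gate until its gradient has size $\sigma_s$ costs $\sigma_s^2$ in function value. The previous stage pays for this, so $\sigma_s^2\approx P_{s-1}$. The shares are nearly orthogonal, so averaging them leaves the force $P_s\approx\sigma_s/\sqrt n$. Hence $nP_s\approx\sqrt{nP_{s-1}}$.

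\paragraph{Gates.} For $\sigma,K>0$ consider the smoothed hinge
\begin{equation}\label{eq:hinge}
\psi_{\sigma,K}(t)=\max_{0\le\alpha\le\sigma}\Big(\alpha t-\frac{\alpha^2}{2K}\Big)
=\begin{cases}0,&t\le0,\\ Kt^2/2,&0\le t\le\sigma/K,\\ \sigma t-\sigma^2/(2K),&t\ge\sigma/K.\end{cases}
\end{equation}
Its derivative is $K$-Lipschitz and takes values in $[0,\sigma]$. An algorithm could amplify a weak correlation by scaling up its query, so the threshold of a gate has to grow with the norm. We use
\[
\nu(x)=1+\psi_{1,1}(\|x\|-1),
\]
which equals $1$ on the unit ball and satisfies $\nu(x)\ge\max\{1,\|x\|/2\}$. Subtracting $\nu$ inside a hinge destroys convexity, and adding it back outside restores it.

\begin{lemma}\label{lem:gate}
For $v\in\R^d$, $c\in\R$ and $\beta\ge0$, the function
\[
g(x)=\psi_{\sigma,K}\big(\ip vx+c-\beta\nu(x)\big)+\sigma\beta\nu(x)
\]
is convex and $\big(K(\|v\|+\beta)^2+\sigma\beta\big)$-smooth.
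\end{lemma}

Wherever the argument of the hinge is negative, $g$ coincides locally with $\sigma\beta\nu$, which does not involve $v$.

\paragraph{Shares.} The next lemma splits a direction into $n$ vectors.

\begin{lemma}\label{lem:shares}
Let $e_1,\dots,e_n$ be orthonormal, let $0<\theta\le1$, and put
\[
u=\frac1{\sqrt n}\sum_{i=1}^ne_i,\qquad z_i=e_i-\frac{1-\theta}{\sqrt n}\,u.
\]
Then $\|z_i\|\le1$, $\ip{z_i}u=\theta/\sqrt n$ and $\frac1n\sum_iz_i=\theta u/\sqrt n$. The projection of $u$ onto the span of any $m<n$ of the $z_i$ has norm at most $\theta\sqrt{m/(n-m)}$.
\end{lemma}

\paragraph{The instance.} For $s=1,\dots,k+1$ define
\begin{align*}
\gamma_s&=2^{s-k}\gamma,&
\omega_s&=\omega^{2^{1-s}},&
\theta_s&=\frac{\gamma_s^2}4,\\
\sigma_s&=\frac{\gamma_s^4\,\omega_s}{2^{11}\sqrt n},&
a_s&=\frac{8\sigma_s}{\gamma_s^2}=\frac{\gamma_s^2\,\omega_s}{2^8\sqrt n},&
\beta_s&=\frac{2\sigma_s}{\gamma_s}=\frac{\gamma_s^3\,\omega_s}{2^{10}\sqrt n},
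\end{align*}
and
\[
P_s=\frac{\sigma_s\theta_s}{\sqrt n}=\frac{\gamma_s^6\,\omega_s}{2^{13}\,n}.
\]
Since $\omega_s^2=\omega_{s-1}$ and $\gamma_s=2\gamma_{s-1}$, we have
\begin{equation}\label{eq:balance}
\sigma_sa_s=\frac{\gamma_s^6\,\omega_{s-1}}{2^{19}\,n}=P_{s-1}
\quad\text{and}\quad a_s\gamma_{s-1}=2\beta_s
\qquad(2\le s\le k+1).
\end{equation}

Let $\{e_{s,i}:s\in[k],\,i\in[n]\}$ be an orthonormal system in $\R^d$. For $s\le k$, let $u_s$ and $z_{s,i}$ be the vectors that Lemma~\ref{lem:shares} builds from $e_{s,1},\dots,e_{s,n}$ with $\theta=\theta_s$. Put $z_{k+1,i}=0$. For $2\le s\le k+1$ define
\[
A_{s,i}(x)=\ip{a_su_{s-1}-z_{s,i}}x-\beta_s\nu(x),
\qquad
g_{s,i}(x)=\psi_{\sigma_s,\gamma_s}\big(A_{s,i}(x)\big)+\sigma_s\beta_s\nu(x).
\]
The components are
\begin{equation}\label{eq:instance}
f_i(x)=-\sigma_1\ip{z_{1,i}}x+\sum_{s=2}^{k+1}g_{s,i}(x).
\end{equation}

\begin{lemma}\label{lem:instance}
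Under the assumptions of Theorem~\ref{thm:lower}, the functions \eqref{eq:instance} form an instance with minimizer $x^*=\sum_{s=1}^k\gamma_su_s$ and with $F(0)-F^*\le\omega/n$. For every $x\in\R^d$,
\begin{equation}\label{eq:gap}
F(x)-F^*\ge P_k\Big(\frac\gamma2\,\nu(x)-\ip{u_k}x\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
At $x^*$ every hinge is in its linear range, and by \eqref{eq:balance} the average gradients of the stages telescope to zero. Thus $F(x)-F^*$ is the total excess of the stages over their tangents at $x^*$. The last stage alone gives \eqref{eq:gap}. Appendix~\ref{app:lower} has the full proof.
\end{proof}

It remains to show that $u_k$ stays hidden. We use the following standard property of random orthonormal systems.

\begin{lemma}\label{lem:frame}
Let $d>D$ and let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns. Suppose that $Uc_1,\dots,Uc_t$ are revealed in turn, where each $c_j\in\R^D$ is determined by the earlier revealed vectors and by a random seed independent of $U$. Let $\Pi$ be the orthogonal projection onto the span of the revealed vectors, and let $x\in\R^d$ be determined by these vectors and the seed. For every fixed $c$ with $\|c\|\le1$ and every $\xi>0$,
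\[
\Pr\Big(|\ip x{Uc}|>(\|\Pi Uc\|+\xi)\|x\|\Big)\le2e^{-(d-D)\xi^2/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the system $\{e_{s,i}\}$ uniformly at random, with
\[
\xi=\frac{\gamma_1^3}{2^{10}\sqrt n},\qquad d=kn+\big\lceil2\xi^{-2}\ln(120k^2n^2)\big\rceil.
\]
Then $\xi\le\gamma_1/16$, and $\xi\le\beta_r/8$ for all $r\ge2$. The assumption on $\omega$ gives $2^{k-1}\le\log_2n$. Hence $\gamma_1\ge\gamma/\log_2n$ and $d=O(\gamma^{-6}n\log^7n)$.

Let $m_s=\lfloor(1-\gamma_s)n\rfloor$. Since $\sum_{s=1}^km_s\ge(k-2\gamma)n-k$, we may assume that the algorithm makes exactly $\sum_sm_s$ queries. Divide them into $k$ consecutive \emph{phases} of lengths $m_1,\dots,m_k$.

\medskip\noindent\textbf{Step 1: a simulated run.}
Let $f_i^{[s]}$ be obtained from $f_i$ by deleting the hinge terms $\psi_{\sigma_r,\gamma_r}(A_{r,i})$ with $r>s$, while keeping all multiples of $\nu$. This function is convex. It is determined by $z_{s,i}$ and the vectors $e_{r,j}$ with $r<s$.

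Run the algorithm against the oracle that answers with $f_i^{[s]}$ during phase $s$. At the start of phase $s\ge2$ we reveal $e_{s-1,1},\dots,e_{s-1,n}$. Whenever the algorithm selects an index $i$ in phase $s$, we reveal $z_{s,i}$. Every answer is then a function of the revealed vectors and the seed, so the revelations have the form required by Lemma~\ref{lem:frame}.

\medskip\noindent\textbf{Step 2: all points of the simulated run are weakly correlated with the hidden vectors.}
Call a point $x$ \emph{$s$-blind} if
\[
|\ip x{u_r}|\le\frac{\gamma_r}8\|x\|\quad(s\le r\le k)
\qquad\text{and}\qquad
|\ip x{z_{r,i}}|\le\xi\|x\|\quad(s<r\le k,\ i\in[n]).
\]
At any time in phase $s$, the vectors $u_r$ and $z_{r,i}$ with $r>s$ are orthogonal to all revealed vectors. The vector $u_s$ is orthogonal to the earlier stages, and at most $(1-\gamma_s)n$ of its shares have been revealed. By Lemma~\ref{lem:shares}, its projection onto the revealed span has norm at most
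\[
\frac{\theta_s}{\sqrt{\gamma_s}}=\frac{\gamma_s^{3/2}}4\le\frac{\gamma_s}{16}.
\]
Apply Lemma~\ref{lem:frame} to every query point and every returned proximal point, just after the share for that query is revealed. Apply it also to the output, at the end of phase $k$. There are at most $3kn$ points, and each is tested against at most $2kn$ vectors. By a union bound, the following event $\mathcal B$ has probability at least $0.9$: for every $s$, all query points and proximal points of phase $s$ are $s$-blind, and the output is $k$-blind.

\medskip\noindent\textbf{Step 3: on $\mathcal B$ the simulated run is the real run.}
Let $x$ be $s$-blind and $s<r\le k+1$. By \eqref{eq:balance} and $\|x\|\le2\nu(x)$,
\[
A_{r,i}(x)\le\Big(\frac{a_r\gamma_{r-1}}8+\xi\Big)\|x\|-\beta_r\nu(x)
\le\frac{3\beta_r}8\|x\|-\beta_r\nu(x)\le-\frac{\beta_r}4\nu(x)<0.
\]
So $f_i$ and $f_i^{[s]}$ agree in a neighborhood of every $s$-blind point. On $\mathcal B$, the simulated values and gradients are therefore correct. A simulated proximal point $y$ satisfies $\nabla f_i^{[s]}(y)+\lambda(y-x)=0$. As $y$ is $s$-blind, the same equation holds for $f_i$, and so $y$ is the true proximal point. By induction over the queries, the two runs coincide on $\mathcal B$.

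\medskip\noindent\textbf{Step 4: the error.}
On $\mathcal B$ we have $\ip{u_k}{\hat x}\le\gamma\|\hat x\|/8\le\gamma\nu(\hat x)/4$. By \eqref{eq:gap} and $\nu\ge1$,
\[
F(\hat x)-F^*\ge\frac{\gamma P_k}4=\frac{\gamma^7\omega_k}{2^{15}\,n}.
\]
This holds with probability at least $0.9$ over the orthonormal system and the seed. Hence for some fixed system it holds with probability at least $0.9$ over the seed.
\end{proof}

\section{The Optimal Complexity}\label{sec:complexity}

For a constant number of passes, the two bounds give the optimal errors $1,\ n^{-1/2},\ n^{-3/4},\ n^{-7/8},\dots$

\begin{theorem}\label{thm:stairs}
For every non-integer $p>0$ there are constants $c_p,C_p>0$ such that, for all sufficiently large $n$,
\[
c_p\,n^{-1+2^{-\lfloor p\rfloor}}\le\Err(n,pn)\le C_p\,n^{-1+2^{-\lfloor p\rfloor}}.
\]
\end{theorem}

\begin{proof}
Take $\omega=n$. For the upper bound, output the origin if $p<1$. Otherwise use Theorem~\ref{thm:upper} with $k=\lfloor p\rfloor$ and $\gamma=(p-k)/8$. For the lower bound, use Theorem~\ref{thm:lower} with $k=\lfloor p\rfloor+1$ and $\gamma=(k-p)/16$. In both cases the conditions on $\omega$ and on the budget hold for large $n$.
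\end{proof}

Our main result covers all accuracies.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $n\ge2$ and $\kappa\ge4$. With
\[
\Lambda=\log_2\frac{\log(2+n)}{\log(2+n/\kappa)},
\]
we have
\[
\max\Big\{(\Lambda-8)\,n,\ \frac{n+\sqrt{n\kappa}}{200}\Big\}\le Q(n,\kappa)\le\Lambda n+C\big(n+\sqrt{n\kappa}\big).
\]
In particular, $Q(n,\kappa)=\Theta(n+\Lambda n+\sqrt{n\kappa})$ and $Q(n,n)=n\log_2\log n\pm O(n)$.
\end{theorem}

The terms other than $\Lambda n$ come from two known results. The first is due to \citet{ws}, who confine the queries to a ball. Appendix~\ref{app:chain} adapts their construction to unrestricted queries.

\begin{lemma}\label{lem:ws}
For $n\ge2$ and $\kappa\ge4$ we have $Q(n,\kappa)\ge(n+\sqrt{n\kappa})/200$.
\end{lemma}

The second is the guarantee of Katyusha without strong convexity, which we quote.

\begin{lemma}[{\citealp[Theorem~4.1]{katyusha}}]\label{lem:katyusha}
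Let the $f_i$ be convex and $1$-smooth, and let $x^*$ minimize $F$. Given a point $x_0$ and an integer $S\ge1$, the method $\mathrm{Katyusha}^{\mathrm{ns}}$ makes $O(nS)$ gradient queries and returns $\hat x$ with
\[
\E[F(\hat x)-F^*]\le\frac{C_0}{S^2}\Big(F(x_0)-F^*+\frac{\|x_0-x^*\|^2}n\Big),
\]
where $C_0$ is a universal constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=2+n/\kappa$. Then $(2+n)^{2^{-\Lambda}}=\tau$ and $0<\Lambda\le\log_2\log_2(2+n)\le n/2$.

For the upper bound, run Algorithm~\ref{alg:svrg} with $\omega=n$, $\gamma=1$ and $k=\lceil\Lambda\rceil$. It makes at most $\Lambda n+O(n)$ queries. Its output has expected error at most $32\tau/n$ and expected squared distance at most $2$ from $x^*$. Starting from this point, Lemma~\ref{lem:katyusha} gives expected error at most $33C_0\tau/(nS^2)$. This is at most $1/\kappa$ for $S=\lceil\sqrt{33C_0(1+2\kappa/n)}\rceil$, at a further cost of $O(n+\sqrt{n\kappa})$ queries.

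For the lower bound, by Lemma~\ref{lem:ws} it suffices to prove $Q\ge(\Lambda-8)n$ when $\Lambda>8$. Apply Theorem~\ref{thm:lower} with $\omega=n$, $\gamma=1/16$ and $k=\lfloor\Lambda\rfloor-6$. Since $n^2\ge2+n$ and $\tau\ge2$,
\[
n^{2^{1-k}}\ge(2+n)^{2^{-k}}\ge\tau^{64}\ge2^{63}\tau,
\]
so the assumption on $\omega$ holds. Every algorithm with at most $(k-1/8)n-k$ queries therefore has, on some instance, expected error at least $0.9\cdot2^{-43}\cdot2^{63}\tau/n>1/\kappa$. Finally, $(k-1/8)n-k\ge(\Lambda-8)n$, because $k\ge\Lambda-7$ and $k\le n/2$.
\end{proof}

\paragraph{Constraints and regularization.} The minimizer of the hard instance lies in the unit ball, so Theorem~\ref{thm:lower} also holds for minimization over that ball. The customary ridge penalty does not remove the obstruction either. Adding $\|x\|^2/(2n)$ to every component lowers the error of any point by at most $1/(2n)$, and one query to the original instance simulates one query to the new one. At $\kappa=n$ the proof above gives an expected error larger than $2/n$. Accuracy $1/n$ for the regularized problem thus still requires $n\log_2\log n-O(n)$ queries.

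\section{Conclusion and Future Work}

We determined the randomized oracle complexity of smooth convex finite sums up to universal constants. The bound $n+\sqrt{n\kappa}$ is unattainable throughout the range $n^{1-o(1)}\le\kappa\le o(n(\log\log n)^2)$. Until the error reaches order $LR^2/n$, a pass can do no better than to take the square root of the error measured in that unit.

The hard instance is not quadratic, and it would be interesting to know whether $O(n)$ queries give accuracy $LR^2/n$ for quadratic components. The instance also has dimension $n\,\mathrm{polylog}(n)$, which leaves open the number of passes needed when $d\ll n$. Finally, we have not determined the optimal error when the number of passes is exactly an integer.

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
A convex $1$-smooth function satisfies
\[
\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2\big(f_i(x)-f_i(x^*)-\ip{\nabla f_i(x^*)}{x-x^*}\big).
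\]
Averaging over $i$ gives $\E_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2(F(x)-F^*)$.

Write $\bar x=\bar x_{s-1}$ and $\eta=\eta_s$. The update direction at step $t$ has conditional mean $\nabla F(x_t)$ and equals
\[
\big[\nabla f_i(x_t)-\nabla f_i(x^*)\big]-\big[\nabla f_i(\bar x)-\nabla f_i(x^*)-\nabla F(\bar x)\big].
\]
The second bracket is the centered version of $\nabla f_i(\bar x)-\nabla f_i(x^*)$. So the conditional second moment of the direction is at most $4(F(x_t)-F^*)+4(F(\bar x)-F^*)$. Using the convexity of $F$ and $2\eta-4\eta^2\ge\eta$, we get
\[
\E\|x_{t+1}-x^*\|^2\le\E\|x_t-x^*\|^2-\eta\,\E[F(x_t)-F^*]+4\eta^2\varepsilon_{s-1}.
\]
Sum this inequality and use $\|x_0-x^*\|\le1$. It follows that $\eta\sum_{t<m_s}\E[F(x_t)-F^*]$ and each $\E\|x_t-x^*\|^2$ are at most $1+4\eta^2m_s\varepsilon_{s-1}$. Jensen's inequality gives both claims.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

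\subsection{Proof of Lemma~\ref{lem:gate}}

The function $\nu$ is convex, since it is a nondecreasing convex function of the norm. If $\pi$ denotes the projection onto the unit ball, then $\nabla\nu(x)=\pi(x-\pi(x))$. Both $\pi$ and $\mathrm{id}-\pi$ are nonexpansive, so $\nabla\nu$ is $1$-Lipschitz. Also $\|\nabla\nu\|\le1$.

By \eqref{eq:hinge},
\begin{equation}\label{eq:maxform}
g(x)=\max_{0\le\alpha\le\sigma}\Big(\alpha(\ip vx+c)+(\sigma-\alpha)\beta\nu(x)-\frac{\alpha^2}{2K}\Big),
\end{equation}
which is a maximum of convex functions. Let $\alpha(x)=\psi_{\sigma,K}'(\ip vx+c-\beta\nu(x))$. This function takes values in $[0,\sigma]$ and is $K(\|v\|+\beta)$-Lipschitz. The smoothness bound follows from
\[
\nabla g(x)-\nabla g(y)=\big(\alpha(x)-\alpha(y)\big)\big(v-\beta\nabla\nu(x)\big)+\big(\sigma-\alpha(y)\big)\beta\big(\nabla\nu(x)-\nabla\nu(y)\big).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:shares}}

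We have $\|u\|=1$ and $\ip{e_i}u=1/\sqrt n$. This gives the formulas for $\ip{z_i}u$ and for the average of the $z_i$, as well as
\[
\ip{z_i}{z_j}=\mathbf 1\{i=j\}-\frac{1-\theta^2}n.
\]
In particular $\|z_i\|\le1$. Let $x=\sum_ic_iz_i$, where at most $m\ge1$ coefficients are nonzero, and put $b=\sum_ic_i$. By the Cauchy--Schwarz inequality,
\[
\|x\|^2\ge\sum_ic_i^2-\frac{b^2}n\ge b^2\Big(\frac1m-\frac1n\Big).
\]
Hence $\ip xu^2=\theta^2b^2/n\le\theta^2\frac m{n-m}\|x\|^2$, which is the bound on the projection. \qed

\subsection{Proof of Lemma~\ref{lem:instance}}

\paragraph{Convexity and smoothness.} For $s\ge2$ we have $\omega_s\le\sqrt n$ and $\gamma_s\le1/8$, so $\beta_s\le a_s\le2^{-8}$. Therefore
\[
\big(\|a_su_{s-1}-z_{s,i}\|+\beta_s\big)^2\le(1+2^{-7})^2\le2.
\]
By \eqref{eq:balance}, $\sigma_s\beta_s=P_{s-1}\gamma_{s-1}/2\le\gamma_s$. Lemma~\ref{lem:gate} shows that $g_{s,i}$ is convex and $3\gamma_s$-smooth. Thus $f_i$ is convex, and its smoothness constant is at most $3\sum_{s=2}^{k+1}\gamma_s\le12\gamma\le1$.

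\paragraph{The minimizer.} We have $\|x^*\|\le2\gamma\le1$, so $\nu(x^*)=1$. For $2\le s\le k$, Lemma~\ref{lem:shares} and $\omega_s\ge512$ give
\[
\ip{z_{s,i}}{x^*}=\frac{\gamma_s\theta_s}{\sqrt n}=\frac{256\,\beta_s}{\omega_s}\le\frac{\beta_s}2.
\]
For $s=k+1$ this inner product is zero. By \eqref{eq:balance}, for all $2\le s\le k+1$,
\[
A_{s,i}(x^*)=a_s\gamma_{s-1}-\ip{z_{s,i}}{x^*}-\beta_s\ge\frac{\beta_s}2=\frac{\sigma_s}{\gamma_s}.
\]
So every hinge is in its linear range at $x^*$. Taking $\alpha=\sigma_s$ in \eqref{eq:maxform}, we obtain
\[
g_{s,i}(x)\ge\ell_{s,i}(x):=\sigma_s\ip{a_su_{s-1}-z_{s,i}}x-\frac{\sigma_s^2}{2\gamma_s}
\]
for all $x$, with equality at $x^*$.

Replacing every $g_{s,i}$ by $\ell_{s,i}$ turns $F$ into an affine minorant that touches $F$ at $x^*$. By Lemma~\ref{lem:shares} and \eqref{eq:balance}, the gradient of this minorant is
\[
-P_1u_1+\sum_{s=2}^k\big(P_{s-1}u_{s-1}-P_su_s\big)+P_ku_k=0.
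\]
The minorant is therefore the constant $F(x^*)$, and $x^*$ minimizes $F$.

\paragraph{The error.} It follows that
\[
F(x)-F^*=\frac1n\sum_{i=1}^n\sum_{s=2}^{k+1}\big(g_{s,i}(x)-\ell_{s,i}(x)\big),
\]
and all terms are nonnegative. Keep only those with $s=k+1$. Since the hinge is nonnegative and $z_{k+1,i}=0$,
\[
F(x)-F^*\ge\sigma_{k+1}\big(\beta_{k+1}\nu(x)-a_{k+1}\ip{u_k}x\big).
\]
By \eqref{eq:balance} and $\gamma_k=\gamma$, this is \eqref{eq:gap}.

At the origin, $A_{s,i}(0)=-\beta_s<0$ and $\nabla\nu(0)=0$, so $\nabla F(0)=-P_1u_1$. By convexity, $F(0)-F^*\le-\ip{\nabla F(0)}{x^*}=P_1\gamma_1\le\omega/n$. \qed

\subsection{Proof of Lemma~\ref{lem:frame}}

Condition on the seed and let $V_j=\mathrm{span}(c_1,\dots,c_j)$. We claim that, given the first $j$ revealed vectors, the restriction of $U$ to $V_j^\perp$ is a uniformly random linear isometry into $(UV_j)^\perp$. For $j=0$ this is the assumption.

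Given the first $j$ revealed vectors, $c_{j+1}$ is fixed. Revealing $Uc_{j+1}$ is then equivalent to revealing $Uc'$, where $c'$ is the projection of $c_{j+1}$ onto $V_j^\perp$. Conditioned on the image of a fixed vector, a uniformly random isometry remains uniform between the orthogonal complements of that vector and of its image. This proves the claim by induction.

Given all $t$ revealed vectors, $x$ is fixed. By the claim, $\zeta=Uc-\Pi Uc$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d-D$. The bound on spherical caps \citep[Lemma~2.2]{ball} gives $\Pr(|\ip x\zeta|>\xi\|x\|)\le2e^{-(d-D)\xi^2/2}$. Finally, $|\ip x{\Pi Uc}|\le\|\Pi Uc\|\,\|x\|$. \qed

\section{Proof of Lemma~\ref{lem:ws}}\label{app:chain}

It suffices to prove $Q\ge n/4$ and $Q\ge\sqrt{n\kappa}/192$.

\paragraph{Step 1: $Q\ge n/4$.} Draw an index $I\in[n]$ and a unit vector $v$ uniformly and independently. Let $f_i(x)=\|x\|^2/2-n\,\mathbf 1\{i=I\}\ip vx$, so that $F(x)-F^*=\|x-v\|^2/2$. Simulate an algorithm with at most $n/4$ queries by answering as if every component were $\|x\|^2/2$.

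With probability at least $3/4$ the index $I$ is never queried, and then the simulated run is the real one. The simulated output $\hat x$ is independent of $v$. For large $d$ it satisfies $|\ip{\hat x}v|\le\|\hat x\|/10$ with probability at least $0.95$, in which case $\|\hat x-v\|^2\ge0.99$. The expected error is at least $0.7\cdot0.495>1/4\ge1/\kappa$.

This also gives $Q\ge\sqrt{n\kappa}/32$ when $\kappa<64n$. From now on let $\kappa\ge64n$.

\paragraph{Step 2: parallel chains.} Put
\[
q=\lfloor n/2\rfloor,\qquad m=\Big\lfloor\sqrt{\kappa/(64n)}\Big\rfloor,\qquad h=\frac1{\sqrt{qm}},\qquad\beta=\frac{h^2}{32m^2},\qquad\psi=\psi_{1,1/4}.
\]
Let $\{e_{j,l}:j\in[q],\,l\in[m]\}$ be a uniformly random orthonormal system, and let $e_{j,0}=0$. Link $l$ of chain $j$ is the function $\psi(B_{j,l}(x))+2\beta\nu(x)$, where
\[
B_{j,l}(x)=h\,\mathbf 1\{l=1\}+\ip{e_{j,l-1}-e_{j,l}}x-\beta\nu(x).
\]
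Let $f_{2j-1}$ be the sum of the odd links of chain $j$, and let $f_{2j}$ be the sum of its even links. If $n$ is odd, let $f_n=0$.

These functions are convex by Lemma~\ref{lem:gate}. The gradient of a component is
\[
\sum_l\psi'(B_{j,l})\,(e_{j,l-1}-e_{j,l})+\beta\sum_l\big(2-\psi'(B_{j,l})\big)\nabla\nu,
\]
where $l$ ranges over one parity class. Within such a class, the vectors $e_{j,l-1}-e_{j,l}$ are orthogonal and have norm at most $\sqrt2$. So the first sum is $\frac{\sqrt2}4(\sqrt2+\beta\sqrt m)$-Lipschitz, and the second term is $3\beta m$-Lipschitz. As $\beta m\le1/32$, every component is $1$-smooth.

At the unit vector $x^*=h\sum_{j,l}e_{j,l}$, all hinges vanish and $\nu=1$. Thus $x^*$ minimizes every link, and the links of each chain sum to $2m\beta=h^2/(16m)$ there.

\paragraph{Step 3: a query reveals at most two vectors.} Keep a counter $t_j$ for each chain, initially $0$. When a component of chain $j$ is queried, raise $t_j$ to the next larger integer with the parity of that component's links, capped at $m$. Reveal the vectors $e_{j,l}$ with $l\le t_j$, and answer the query with the hinges of the links $l>t_j$ deleted.

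Take $d$ large. By Lemma~\ref{lem:frame} and a union bound, the following holds with probability at least $0.9$. Every query point, proximal point and output $x$ of this simulated run satisfies
\[
|\ip xe|\le\frac\beta8\|x\|\le\frac\beta4\nu(x)
\]
for all vectors $e$ of the system that are unrevealed at that time. By parity, a deleted link of the queried component has $l\ge t_j+2$. Both of its vectors are unrevealed, so $B_{j,l}(x)\le-\beta\nu(x)/2<0$. As in the proof of Theorem~\ref{thm:lower}, the simulated run then coincides with the real one.

\paragraph{Step 4: the error.} A counter reaches $m$ only after at least $m/2$ queries to its chain. If the algorithm makes at most $qm/4$ queries, then $e_{j,m}$ stays unrevealed for at least $q/2$ chains. For such a chain, on the event of Step 3,
\[
\sum_{l=1}^mB_{j,l}(\hat x)=h-\ip{e_{j,m}}{\hat x}-m\beta\nu(\hat x)\ge h-2m\beta\nu(\hat x).
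\]
Since $\psi$ is convex, nondecreasing and $1$-Lipschitz, the links of this chain sum to at least
\[
m\,\psi\Big(\frac hm-2\beta\nu(\hat x)\Big)+2m\beta\nu(\hat x)\ge m\,\psi\Big(\frac hm\Big)=\frac{h^2}{8m}.
\]
This exceeds their sum at $x^*$ by $h^2/(16m)$. Hence, with probability at least $0.9$,
\[
F(\hat x)-F^*\ge\frac1n\cdot\frac q2\cdot\frac{h^2}{16m}=\frac1{32nm^2}\ge\frac2\kappa.
\]
It follows that $Q>qm/4$. Since $q\ge n/3$ and $m\ge\sqrt{\kappa/n}/16$, we obtain $Q\ge\sqrt{n\kappa}/192$. \qed

\end{document}
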